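# Sharp Steady-State Error of Random Reshuffling in Distributed Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\mu$-strongly monotone, $L$-Lipschitz games in which each of $N$ players holds $m$ samples and learns the other actions only through a network. Hu et al. showed that random reshuffling with epoch-end projection reaches an $O(\alpha^2)$ mean-square neighborhood of the equilibrium. Their stepsize $\alpha$ is $O(1/m)$, and their constant is at least of order $\kappa^2m^2$, where $\kappa=L/\mu$. We replace the epoch-end projection by a local multiplier update and prove linear convergence to a neighborhood of order
$$\frac{\alpha\sigma^2}{\mu}\min\{1,\alpha Lm\}+\kappa^2N\min\{m,\tau\}\,\alpha^2\sigma^2 .$$
Here $\sigma^2$ bounds the sample variance at the equilibrium and $\tau$ is the relaxation time of the network. The bound holds below a stepsize threshold independent of $m$, and only the averaged pseudo-gradient must be monotone. Examples show that the first term is sharp, that the second is sharp up to the factor $N$, and that epoch-end projection cannot avoid the factor $\kappa^2m^2$. Diminishing stepsizes give the leading error term $\kappa\sigma^2/(\mu^2mK^2)$ after $K$ epochs when $m$ and $K$ are large.

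## 1 Introduction

Many networked systems consist of agents whose costs depend on one another's decisions, and their natural operating point is a Nash equilibrium (NE). When an agent can communicate only with its neighbors, it must compute its action from an estimate of the joint decision. This is NE seeking under partial-decision information.

Ye and Hu [2] combined gradient play with a leader-following consensus protocol for the estimates. Bianchi and Grammatico [3] treated directed networks. Franci and Grammatico [4] studied stochastic games with shared constraints and independently drawn samples.

Random reshuffling (RR) instead passes through a finite sample in a fresh random order in each epoch. For minimization with convex components, Mishchenko et al. [5] obtained a neighborhood of order $\kappa m\alpha^2\sigma^2$, and lower bounds appear in [6], [7]. Liu [8] recently obtained the noise term $\alpha\sigma^2\min\{1,\alpha Lm\}$ for all $\alpha\lesssim1/L$, using the nonexpansiveness of convex gradient steps. For unconstrained strongly monotone problems, Das et al. [9] proved the rate $\tilde O(\kappa^2\sigma^2/(\mu^2mK^2))$ after $K\gtrsim\kappa^2$ epochs. The recent survey [10] lists this as the best bound for gradient descent-ascent with RR. Faster rates are known under second-order smoothness [11], [12] or with variance reduction, neither of which is used here. Under constraints, one proximal step per epoch [13] leaves an error of order $1/K^2$ that does not decrease with $m$ [11]. Qiu et al. [14] use a normal map for nonconvex composite minimization.

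The closest work is that of Hu et al. [1], who introduced RR into distributed NE seeking. Their Theorem 1 requires $\alpha\le\mu/(mL^2)$ and gives a limiting error $C_1\alpha^2$. The proof yields $C_1\ge2\kappa^2(m-1)^2M^2$, where $M$ bounds the gradients. It does not use the randomness of the order, and the authors ask for bounds that do. This paper makes three contributions.

(1) We give an RR scheme with the same gradient and communication costs as [1], whose constant is $O((\kappa m+\kappa^2N\min\{m,\tau\})\sigma^2)$ for arbitrary compact convex action sets. The term that grows with $m$ is smaller by a factor $\kappa m$ than in [1], and by a factor $\kappa$ than in the centralized, unconstrained analysis of [9].

(2) We remove the restriction $\alpha=O(1/m)$ without assuming monotone components. We also obtain a rate for diminishing stepsizes with no logarithmic factor.

(3) We prove lower bounds for both terms. In particular, partial information forces the factor $\kappa^2\min\{m,\tau\}$.

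Several tools are borrowed. The multiplier update discretizes the proximal augmented Lagrangian flow of [15], and quadratic Lyapunov functions with cross terms for such flows appear in [16], [17]. The exchange of two positions in a permutation comes from [18], [19], [8]. Subtracting the accumulated noise at the solution comes from [5], and uniform deviation bounds were applied to RR in [20].

**Notation.** We write $[m]=\{1,\dots,m\}$, $|\cdot|$ for the Euclidean norm, $\mathbb P_\Omega$ for the projection onto $\Omega$, and $\mathbf 1$ for the all-one vector in $\mathbb R^N$. For a random vector, $\|X\|=(\mathbb E|X|^2)^{1/2}$. The letter $C$ denotes absolute constants that may change between lines. The absolute constant $c>0$ is chosen small enough after them.

## 2 Problem Formulation

### 2.1 Noncooperative Game and Nash Equilibrium

Let $N,m\ge2$. Player $i$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ to minimize
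$$f_i(x)=\frac1m\sum_{\ell=1}^mf_i(x;\ell).$$
Put $n=\sum_in_i$, $\Omega=\prod_i\Omega_i$ and $\Omega_R=\{x:\operatorname{dist}(x,\Omega)\le R\}$. For a tuple $\omega\in[m]^N$ and estimates $y=\operatorname{col}(y_1,\dots,y_N)$ with $y_i\in\mathbb R^n$, define
$$G_\omega(y)=\operatorname{col}\big(\nabla_{x_i}f_i(y_i;\omega_i)\big),\quad F_\omega(x)=G_\omega(\mathbf 1\otimes x),\quad F(x)=\operatorname{col}\big(\nabla_{x_i}f_i(x)\big).$$

**Assumption 1.** Every $\Omega_i$ is a nonempty compact convex set.

**Assumption 2.** There are $R,Y,M>0$ and $L\ge2M/R$ such that, for all $\omega$, all $x,x'\in\Omega_R$ and all $y$ with $|y-\mathbf 1\otimes x|\le Y$,
$$|F_\omega(x)-F_\omega(x')|\le L|x-x'|,\quad |G_\omega(y)-F_\omega(x)|\le L|y-\mathbf 1\otimes x|,\quad |G_\omega(y)|\le M .$$

**Assumption 3.** For some $\mu>0$, $\langle F(x)-F(x'),x-x'\rangle\ge\mu|x-x'|^2$ on $\Omega_R$.

The game then has a unique NE $x_\star$, characterized by $-F(x_\star)$ being normal to $\Omega$ at $x_\star$. Let $\kappa=L/\mu$ and $D=\operatorname{diam}\Omega_R$. Fix any $\sigma>0$ with
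$$\sigma^2\ge\sum_{i=1}^N\frac1m\sum_{\ell=1}^m|\nabla_{x_i}f_i(x_\star;\ell)-\nabla_{x_i}f_i(x_\star)|^2 .$$

**Remark 1.** Assumption 2 follows from the local hypotheses of [1, Lemma 1] after increasing $L$ to $2M/R$ if necessary. For globally Lipschitz games, taking $R$ large makes this cost at most a factor 4. Strong monotonicity is stated in [1] without a domain and used there on $\Omega$, whereas we use it on $\Omega_R$. We do not need convex components or scalar actions.

### 2.2 Random Reshuffling

Time $t=km+\ell$, with $0\le\ell<m$, is *position* $\ell$ of epoch $k$. In each epoch, every player independently draws a uniform permutation of its samples. Let $\pi_t\in[m]^N$ be the tuple used at time $t$.

The maps $F_{\pi_t}$ average to $F$ over an epoch, and different epochs are independent and identically distributed. Given the unordered set of the $m$ tuples of an epoch, their order is uniform. Only these facts are used, so a permutation shared by all players is also covered.

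**Lemma 1.** Let $\eta_t=\eta(\pi_t)$ be vectors that sum to zero over every epoch, with $\|\eta_t\|=v$. Then $\|\sum_{s<t}\eta_s\|^2\le mv^2/2$, and for $0\le\lambda<1$,
$$\Big\|\sum_{s<t}\lambda^{t-1-s}\eta_s\Big\|^2\le2v^2\min\Big\{m,\frac1{1-\lambda}\Big\}.$$

*Proof.* See Appendix A.

## 3 Random Reshuffling with Local Multipliers under Partial-Decision Information

### 3.1 Communication Graph and Compact Dynamics

**Assumption 4.** The weights $a_{ij}=a_{ji}\ge0$ define a connected graph, with Laplacian $\mathcal L$.

Let $H$ act on the $N$ estimates of each coordinate of $x_j$ through the positive definite matrix $H_j=\mathcal L+\operatorname{diag}(a_{1j},\dots,a_{Nj})$. Choose $0<w\le1/\lambda_{\max}(H)$. The eigenvalues of $W=I-wH$ lie in $[0,q]$, where $q=1-w\lambda_{\min}(H)$. Put
$$\tau=\frac1{1-q},\qquad\Lambda=\sqrt N\,\tau,\qquad\Gamma=N\min\{m,\tau\}.$$

**Algorithm 1.** Start from $x_{i,0}\in\Omega_i$, $u_{i,0}=0$ and estimates $y_{i,0}$. At every time $t$, player $i$ computes
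$$\begin{aligned}
p_{i,t}&=\mathbb P_{\Omega_i}[x_{i,t}+u_{i,t}],\\
x_{i,t+1}&=x_{i,t}-\alpha\big(\nabla_{x_i}f_i(y_{i,t};\pi_t^i)+3L(x_{i,t}+u_{i,t}-p_{i,t})\big),\\
u_{i,t+1}&=u_{i,t}+\alpha L(x_{i,t}-p_{i,t}),\\
y_{ij,t+1}&=y_{ij,t}-w\Big(\sum_sa_{is}(y_{ij,t}-y_{sj,t})+a_{ij}(y_{ij,t}-x_{j,t})\Big),\qquad j\in[N].
\end{aligned}$$
Its feasible output is $p_{i,t}$.

The estimate update is that of [1]. The added cost is one private vector $u_i$ and one local projection per step instead of one per epoch. The multiplier cancels the force $F(x_\star)$, which otherwise moves the iterate a distance of order $\alpha m|F(x_\star)|$ in every epoch.

Write $Q=I-\mathbb P_\Omega$, $z=(x,u)$ and
$$T_\omega(z)=\big(F_\omega(x)+3LQ(x+u),\ L(u-Q(x+u))\big),\qquad\Phi_\omega=I-\alpha T_\omega .$$
Define $T$ in the same way from $F$. Then $T(z_\star)=0$ for $z_\star=(x_\star,u_\star)$ with $u_\star=-F(x_\star)/(3L)$. With $\bar y_t=y_t-\mathbf 1\otimes x_t$ and $e_t=G_{\pi_t}(y_t)-F_{\pi_t}(x_t)$, the algorithm reads
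$$z_{t+1}=\Phi_{\pi_t}(z_t)-\alpha(e_t,0),\qquad\bar y_{t+1}=W\bar y_t+\mathbf 1\otimes(x_t-x_{t+1}).\tag{1}$$

### 3.2 Local Domain and Epoch Estimates

Throughout Section 3, Assumptions 1–4 hold and the stepsize satisfies
$$0<\alpha\le\frac1\Lambda\min\Big\{\frac Y{4M},\frac{c\mu}{L^2}\Big\}\tag{2}$$
together with at least one of
$$\alpha Lm\le1\qquad\text{or}\qquad\alpha\,n\log\Big(2+\frac{\kappa D}{\alpha\sigma}\Big)\le\frac{c\mu}{L^2}.\tag{3}$$
Each condition remains true when $\alpha$ decreases. Condition (2) and the second alternative in (3) do not involve $m$.

Define the local domain
$$\mathcal Z=\{(x,u):|u|\le M/L,\ \operatorname{dist}(x+u,\Omega)\le M/L\}.$$
Since $2M/L\le R$, every $(x,u)\in\mathcal Z$ has $x\in\Omega_R$.

**Lemma 2.** Every $\Phi_\omega$ maps $\mathcal Z$ into itself. If $z_0\in\mathcal Z$ and $|\bar y_0|\le Y$, then $z_t\in\mathcal Z$ and $|\bar y_t|\le Y$ for all $t$. In particular, $|e_t|\le L|\bar y_t|$.

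*Proof.* See Appendix B.

From now on, pairs $z=(x,u)$ carry the Hilbert norm
$$|z|_*^2=|x|^2+3|u|^2+\frac1{4\kappa}|x+u|^2,$$
and $\|z\|$ means $(\mathbb E|z|_*^2)^{1/2}$. Put $\nu=\mu/28$ and $\theta=1-\alpha\nu/4$. In this norm, adding the multiplier changes the condition number only by a constant factor.

**Lemma 3.** On $\mathcal Z$, the maps $T_\omega$ and $T$ are $7L$-Lipschitz, and $T$ is $\nu$-strongly monotone.

*Proof.* See Appendix C.

A single $\Phi_\omega$ may expand distances by a factor $1+7\alpha L$. The next lemma shows that, in mean square and up to a small additive error, the expansion accumulated over an epoch stays bounded.

**Lemma 4.** There are $\lambda_1,\dots,\lambda_m>0$, with $\prod_{k\in\mathcal K}\lambda_k\le C\theta^{|\mathcal K|}$ for all $\mathcal K\subseteq[m]$, that have the following property. Let $\mathcal I$ be a set of $k$ positions of an epoch, and let $s\in\mathcal I$. Let $z,z'\in\mathcal Z$ be functions of the history before the epoch and of the tuples at positions outside $\mathcal I$. Then
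$$\|\Phi_{\pi_s}(z)-\Phi_{\pi_s}(z')\|\le\lambda_k\|z-z'\|+18\alpha^2\mu\sigma .$$

*Proof.* See Appendix D.

This stability yields a sharp estimate for one epoch run with exact information.

**Lemma 5.** Let $z^\circ_0\in\mathcal Z$ be determined before an epoch, and let $z^\circ_{t+1}=\Phi_{\pi_t}(z^\circ_t)$ within it. Put $r_t=\|z^\circ_t-z_\star\|$. For a suitable absolute constant in
$$S^2=C\sigma^2\Big(\frac\alpha\mu\min\{1,\alpha Lm\}+\kappa^2\alpha^2\Big),$$
we have
$$r_t\le\theta^tr_0+S\quad(0\le t\le m),\qquad r_m^2\le\theta^{2m}r_0^2+(1-\theta^{2m})S^2 .$$

*Proof.* See Appendix E.

### 3.3 Constant-Stepsize Convergence

Define the total error
$$\mathcal E_t=\mathbb E\big(|x_t-x_\star|^2+|u_t-u_\star|^2+|\bar y_t|^2\big).$$
By nonexpansiveness of the projection, the feasible output satisfies $\mathbb E|p_t-x_\star|^2\le2\mathcal E_t$.

**Theorem 1.** Suppose Assumptions 1–4, (2) and (3) hold. Let the initial state be independent of the permutations, with $z_0\in\mathcal Z$ and $|\bar y_0|\le Y$. Then, for every $t\ge0$,
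$$\mathcal E_t\le Ce^{-\alpha\mu t/112}\,\mathcal E_0+C\sigma^2\Big(\frac\alpha\mu\min\{1,\alpha Lm\}+\kappa^2\Gamma\alpha^2\Big),\tag{4}$$
$$\mathbb E|\bar y_t|^2\le Ce^{-\alpha\mu t/112}\,\mathcal E_0+C\Gamma\alpha^2\sigma^2 .\tag{5}$$

*Proof.* See Appendix F.

**Remark 2.** For a fixed network and $m\ge\kappa$, the guarantees compare as follows.

| | Theorem 1 of [1] | Theorem 1 above |
|---|---|---|
| Largest stepsize | $O(1/m)$ | independent of $m$ |
| Decision-error bound | at least of order $\kappa^2m^2\alpha^2M^2$ | $O(\min\{\kappa m\alpha^2,\alpha/\mu\}\sigma^2)$ |
| Consensus-error bound | at least of order $m^2\alpha^2M^2$ | $O(\alpha^2\sigma^2)$ |

Testing $H_j$ against $\mathbf 1$ and the $j$-th unit vector gives $\tau\ge N$. For scalar actions we therefore have $\Lambda\ge n^{3/2}$, so (3) costs at most a logarithmic factor beyond (2).

### 3.4 Diminishing-Stepsize Convergence

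Theorem 2 of [1] gives convergence without a rate. Halving the stepsize in stages turns (4) into an explicit rate.

**Theorem 2.** There is an absolute constant $C_2$ with the following property. Let $K_0\ge1$ be an integer such that $\alpha_0=C_2/(\mu mK_0)$ satisfies (2) and (3). In stage $j=0,1,\dots$, run $2^jK_0$ epochs with stepsize $2^{-j}\alpha_0$. Under the other hypotheses of Theorem 1, for every $K\ge1$,
$$\mathcal E_{mK}\le C\Big(\frac{K_0}K\Big)^3\mathcal E_0+\frac{C\sigma^2}{\mu^2}\Big(\min\Big\{\frac1{mK},\frac\kappa{mK^2}\Big\}+\frac{\kappa^2\Gamma}{m^2K^2}\Big).$$

*Proof.* See Appendix G.

With the other parameters fixed, $K_0=1$ is admissible for all large $m$.

## 4 Worst-Case Games

We examine the sharpness of Theorem 1 through explicit games. They have scalar actions and smooth costs that are convex in each player's own action, as in [1]. The game may depend on $\alpha$.

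**Theorem 3.** There are absolute constants $c_0,C_0>0$ such that the following holds. Let $\kappa\ge32$ and $\alpha\le c_0\mu/(L^2\Lambda)$. In each case below there is a game satisfying Assumptions 1–3 with the given $\mu,L,\sigma$ for which the stated bound holds from the zero initial state.

(i) On any network with $\min\{m,1/(\alpha L)\}\ge C_0N\tau$, Algorithm 1 has
$$\limsup_{t\to\infty}\mathbb E|x_t-x_\star|^2\ge c_0\frac{\alpha\sigma^2}\mu\min\{1,\alpha Lm\}.$$

(ii) If $\min\{m,\bar\tau\}\ge C_0$, there is a three-player network with $\tau\le\bar\tau$ on which, for $\alpha\le c_0/(Lm^2)$, Algorithm 1 has
$$\limsup_{t\to\infty}\mathbb E|x_t-x_\star|^2\ge c_0\kappa^2\min\{m,\bar\tau\}\alpha^2\sigma^2 .$$

(iii) On any network, for $\beta>0$ and $\alpha\le c_0\mu/(mL^2)$, the epoch-end projection method of [1] has
$$\limsup_{k\to\infty}|x_{km}-x_\star|^2\ge c_0\kappa^2m^2\alpha^2\beta^2$$
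on a game with identical samples and $|F(x_\star)|=\beta$.

*Proof.* See Appendix H.

Consider three-player networks with $\tau\le\bar\tau$, and let $\kappa$, $m$ and $\bar\tau$ exceed an absolute constant. For all sufficiently small $\alpha$, Theorems 1 and 3 show that the worst-case limiting error of Algorithm 1 is
$$\Theta\big((\kappa m+\kappa^2\min\{m,\bar\tau\})\,\alpha^2\sigma^2\big).$$

Part (i) adapts the mechanism of [6], [7], in which a kink turns fluctuations into bias. Part (iii) is a game version of the zero-variance example in [11], with an additional factor $\kappa^2$. On that game, Algorithm 1 converges linearly to the exact equilibrium, as is seen by letting $\sigma\downarrow0$ in (4).

## 5 Conclusion

A local multiplier removes the bias of epoch-end projection in reshuffled NE seeking. The resulting method admits stepsizes independent of the sample size, and its steady-state error separates into a sampling term and a network term. The lower bounds concern the stated algorithms rather than all distributed methods. We have not shown that the factor $N$ in $\Gamma$ or the dimension factor in (3) is necessary.

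## Appendix

### A Proof of Lemma 1

By symmetry and the zero-sum property, $\mathbb E\eta_s=0$, and $\mathbb E\langle\eta_r,\eta_s\rangle=-v^2/(m-1)$ for distinct times in one epoch. Across epochs this expectation is zero. Dropping the nonpositive cross terms bounds the second moment of the weighted sum by $v^2/(1-\lambda)$.

At position $\ell$, the sum $\Xi_t=\sum_{s<t}\eta_s$ has second moment $\ell(m-\ell)v^2/(m-1)\le mv^2/2$. The weighted sum equals $\Xi_t-(1-\lambda)\sum_{s<t}\lambda^{t-1-s}\Xi_s$, so its norm is at most $2\sqrt{mv^2/2}$. ∎

### B Proof of Lemma 2

Take $(x,u)\in\mathcal Z$, put $v=x+u$, and perform a step with any gradient $g$ satisfying $|g|\le M$. Then
$$u^+=(1-\alpha L)u+\alpha LQ(v),\qquad v^+=v-2\alpha LQ(v)-\alpha g-\alpha Lu .$$
Hence $|u^+|\le M/L$. Since $2\alpha L\le1$, we also have
$$\operatorname{dist}(v^+,\Omega)\le(1-2\alpha L)M/L+2\alpha M=M/L.$$
Finally $|x^+-x|\le4\alpha M$, so (1) and (2) give $|\bar y^+|\le qY+4\alpha\sqrt NM\le Y$ whenever $|\bar y|\le Y$. Assumption 2 supplies $|g|\le M$ at each step of the induction. ∎

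### C Proof of Lemma 3

For two points of $\mathcal Z$, let $\delta_x,\delta_u,\delta_Q,\delta_F,\delta_T$ denote the differences of $x,u,Q(x+u),F(x),T(z)$, and put $\delta=(\delta_x,\delta_u)$. Firm nonexpansiveness of $Q$ gives $\langle\delta_Q,\delta_x+\delta_u\rangle\ge|\delta_Q|^2$. Therefore
$$\langle\delta_F+3L\delta_Q,\delta_x\rangle+3L\langle\delta_u-\delta_Q,\delta_u\rangle\ge\mu|\delta_x|^2+3L|\delta_Q-\delta_u|^2,$$
$$\langle\delta_F+2L\delta_Q+L\delta_u,\delta_x+\delta_u\rangle\ge L|\delta_u|^2-2L|\delta_x||\delta_u|\ge\tfrac L2|\delta_u|^2-2L|\delta_x|^2 .$$
Adding $1/(4\kappa)$ times the second inequality to the first gives
$$\langle\delta_T,\delta\rangle_*\ge\tfrac\mu2|\delta_x|^2+\tfrac\mu8|\delta_u|^2\ge\nu|\delta|_*^2,$$
because $|\delta|_*^2\le\frac32|\delta_x|^2+\frac72|\delta_u|^2$.

The two blocks of $\delta_T$ have norms at most $L(4|\delta_x|+3|\delta_u|)\le\sqrt{19}L|\delta|_*$ and $L(|\delta_x|+2|\delta_u|)\le\sqrt{7/3}\,L|\delta|_*$. Hence $|\delta_T|_*\le7L|\delta|_*$. The same estimate applies to $T_\omega$. ∎

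### D Proof of Lemma 4

If $\alpha Lm\le1$, take $\lambda_k=1+7\alpha L$. All products are at most $e^7$, and $\theta^m\ge1/2$.

Otherwise the second alternative in (3) holds. Put
$$\varepsilon=\alpha\sigma/\kappa,\qquad d=(2n+2)\log(2+2D/\varepsilon),$$
so that $\alpha L^2d\le8c\mu$. Define the random $2L$-Lipschitz map
$$b(x)=\frac1k\sum_{r\in\mathcal I}\big(F_{\pi_r}(x)-F(x)\big).$$

*Uniform deviation.* Fix deterministic $x,x'\in\Omega_R$ and condition on the unordered set of tuples of the epoch. Then $X=k|b(x)-b(x')|$ is the norm of a sum of $k$ draws without replacement from a zero-sum family of vectors. Each vector has norm at most $A=2L|x-x'|$, so $\mathbb EX\le A\sqrt k$.

Reveal the draws one at a time. Two values of the next draw can be coupled so that the final subsets differ in at most one element. The Doob martingale of $X$ therefore has increments at most $2A$, and Azuma's inequality gives
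$$\Pr\big(X>4A\sqrt{kd}\big)\le e^{-9d/8}\le e^{-d}.$$

Take an $\varepsilon$-net of $\Omega_R$ with at most $(1+2D/\varepsilon)^n$ points. Outside an event of probability $(\varepsilon/2D)^2$, the map $b$ is Lipschitz on the net with constant $\min\{2L,8L\sqrt{d/k}\}$. Passing to nearest net points then gives
$$|b(x)-b(x')|\le8L\sqrt{d/k}\,|x-x'|+8L\varepsilon\qquad\text{for all }x,x'\in\Omega_R .$$
On the exceptional event the left side is at most $2LD$. Consequently, for arbitrary random points of $\Omega_R$,
$$\|b(x)-b(x')\|\le8L\sqrt{d/k}\,\|x-x'\|+9L\varepsilon .\tag{6}$$

*One step.* Condition on the history, the unordered set of tuples, and the tuples outside $\mathcal I$. This determines $z$, $z'$ and $b$, and leaves $\pi_s$ uniform on the remaining $k$ tuples. The conditional mean of $\Phi_{\pi_s}(z)-\Phi_{\pi_s}(z')$ is
$$(I-\alpha T)(z)-(I-\alpha T)(z')-\alpha\big(b(x)-b(x'),0\big),$$
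and its conditional variance is at most $2\alpha^2L^2|z-z'|_*^2$.

By Lemma 3, $I-\alpha T$ is Lipschitz with constant $\rho=1-\alpha\nu+25\alpha^2L^2\ge1/2$. Hence
$$\begin{aligned}\|\Phi_{\pi_s}(z)-\Phi_{\pi_s}(z')\|&\le\Big[\big(\rho\|z-z'\|+2\alpha\|b(x)-b(x')\|\big)^2+2\alpha^2L^2\|z-z'\|^2\Big]^{1/2}\\&\le(\rho+2\alpha^2L^2)\|z-z'\|+2\alpha\|b(x)-b(x')\| .\end{aligned}$$
By (2) and (6), the claimed inequality holds with $\lambda_k=1-\alpha\nu/2+16\alpha L\sqrt{d/k}$.

*Products.* We have $\lambda_k\le\theta\exp\big(2\alpha(16L\sqrt{d/k}-\nu/4)_+\big)$. Comparison with an integral gives $\sum_{k\ge1}(A/\sqrt k-B)_+\le A^2/B$ for $A,B>0$. Therefore
$$\prod_{k\in\mathcal K}\lambda_k\le\theta^{|\mathcal K|}\exp(2048\alpha L^2d/\nu)\le C\theta^{|\mathcal K|}.\qquad∎$$

### E Proof of Lemma 5

Translate coordinates so that $z_\star=0$, and drop the superscript $\circ$. All inner products are those of $|\cdot|_*$. Put
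$$\xi_\omega(z)=T_\omega(z)-T(z),\qquad\xi^\star_\omega=\xi_\omega(0),\qquad\tilde r_t=\max_{s\le t}\theta^{t-s}r_s .$$
The maps $\xi_\omega$ are $CL$-Lipschitz and sum to zero over the epoch. For every position $b$ and every random $z\in\mathcal Z$,
$$\|T_{\pi_b}(z)\|+\|\xi_{\pi_b}(z)\|\le C(\sigma+L\|z\|).\tag{7}$$

*Step 1: exchanging two positions.* Let $\pi^{ab}$ be the order with positions $a<b$ exchanged, and let $z_t^{ab}$ be its trajectory. Put $\delta_s=\|z^{ab}_s-z_s\|$, which vanishes for $s\le a$.

For $s\in\{a,b\}$, Lemma 3 and (7) give $\delta_{s+1}\le2\delta_s+C\alpha(\sigma+Lr_s)$. At every other $s>a$, both trajectories use $\pi_s$, and Lemma 4 applies with $\mathcal I=\{s,\dots,m-1\}\setminus\{b\}$. These sets have distinct sizes. Unrolling, and using $\alpha^2\mu\sigma/(1-\theta)\le C\alpha\sigma$, gives
$$\|z_t^{ab}-z_t\|\le C\alpha(\sigma+L\tilde r_t).\tag{8}$$

The orders $\pi^{ab}$ and $\pi$ have the same law given the history. Thus, whenever $\sum_bh(\pi_b,\pi)=0$,
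$$\mathbb Eh(\pi_a,\pi)=\frac1m\sum_{b\ne a}\mathbb E\big[h(\pi_b,\pi^{ab})-h(\pi_b,\pi)\big].\tag{9}$$

*Step 2: a bound for all admissible stepsizes.* Apply (9) with $a=t$ and $h(\omega,\pi)=\langle z_t,\xi_\omega(z_t)\rangle$. By (7), (8) and the Cauchy–Schwarz inequality,
$$|\mathbb E\langle z_t,\xi_{\pi_t}(z_t)\rangle|\le C\alpha(\sigma+L\tilde r_t)^2 .$$
Expanding the square and using Lemma 3 gives, for an absolute constant $C'$,
$$r_{t+1}^2\le(1-2\alpha\nu)r_t^2+C'\alpha^2(\sigma^2+L^2\tilde r_t^2).$$
Define $J_0=r_0^2$ and $J_{t+1}=\theta^2J_t+C'\alpha^2\sigma^2$. By (2), $1-2\alpha\nu+C'\alpha^2L^2\le\theta^2$. Since $\tilde r_{t+1}=\max\{\theta\tilde r_t,r_{t+1}\}$, induction gives
$$\tilde r_t^2\le J_t\le\theta^{2t}r_0^2+C\sigma^2\min\Big\{\alpha^2m,\ (1-\theta^{2t})\frac\alpha\mu\Big\}.\tag{10}$$
This proves the first assertion. It also proves the second when $\alpha Lm\ge1$.

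*Step 3: cancellation when $\alpha Lm\le1$.* Put
$$\Xi_t=\sum_{a<t}\xi^\star_{\pi_a},\qquad v_t=z_t+\alpha\Xi_t,\qquad\zeta_\omega(z)=\xi_\omega(z)-\xi_\omega^\star .$$
Then $v_0=z_0$, $v_m=z_m$, $|\zeta_\omega(z)|_*\le CL|z|_*$, and
$$v_{t+1}=v_t-\alpha\big(T(z_t)+\zeta_{\pi_t}(z_t)\big).$$
Lemma 1 and (10) give $\|\Xi_t\|\le C\sqrt m\,\sigma$ and $\tilde r_t+\|v_t\|\le C(r_0+\alpha\sqrt m\,\sigma)$. By (8), an exchange moves each of $z_t$ and $v_t$ by at most $C\alpha(\sigma+Lr_0)$ in $\|\cdot\|$.

Apply (9) to $h=\langle\xi_\omega^\star,T(z_t)\rangle$ for each $a<t$, and to $h=\langle v_t,\zeta_\omega(z_t)\rangle$ for $a=t$. This gives
$$|\mathbb E\langle\alpha\Xi_t,T(z_t)\rangle|\le C\alpha^2mL\sigma(\sigma+Lr_0),$$
$$|\mathbb E\langle v_t,\zeta_{\pi_t}(z_t)\rangle|\le C\alpha L(\sigma+Lr_0)(r_0+\alpha\sqrt m\,\sigma).$$
Both right sides are at most $C\alpha(L^2r_0^2+L\sigma r_0+\alpha Lm\sigma^2)$. Moreover,
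$$\mathbb E\langle z_t,T(z_t)\rangle\ge\nu r_t^2\ge\tfrac\nu2\|v_t\|^2-\nu\alpha^2\|\Xi_t\|^2.$$
Expanding $\|v_{t+1}\|^2$, and then using (2) and Young's inequality, we obtain
$$\begin{aligned}\|v_{t+1}\|^2&\le(1-\alpha\nu)\|v_t\|^2+C\alpha^2(L^2r_0^2+L\sigma r_0+\alpha Lm\sigma^2)\\&\le(1-\alpha\nu)\|v_t\|^2+\frac{\alpha\nu}8r_0^2+C\alpha^3\mu(\kappa m+\kappa^2)\sigma^2 .\end{aligned}$$
After $m$ steps,
$$r_m^2\le\Big((1-\alpha\nu)^m+\frac{\alpha\nu m}8\Big)r_0^2+C\alpha^3\mu m(\kappa m+\kappa^2)\sigma^2 .$$
Since $\alpha\nu m\le1/28$, the coefficient of $r_0^2$ is at most $1-\alpha\nu m/2\le\theta^{2m}$, and $1-\theta^{2m}\ge\alpha\nu m/4$. The second assertion follows. ∎

### F Proof of Theorem 1

Put $A_t=\|z_t-z_\star\|$ and $B_t=\|\bar y_t\|$.

*Decision error.* In epoch $k$, compare $z_t$ with the exact-information trajectory that starts at $z_{km}$ and uses the same tuples. Apply (1), Lemma 2 and Lemma 4, with $\mathcal I$ the set of positions not yet used. For $km\le t\le(k+1)m$, the distance between the trajectories is at most
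$$\sum_{s=km}^{t-1}\theta^{t-1-s}g_s,\qquad g_s=C\alpha(LB_s+\alpha\mu\sigma).$$
The triangle inequality in $\mathbb R^2$ gives $\big(\theta^{2m}r^2+(1-\theta^{2m})S^2\big)^{1/2}\le S+\theta^m(r-S)_+$. Hence Lemma 5 yields
$$(A_{(k+1)m}-S)_+\le\theta^m(A_{km}-S)_++\sum_{s=km}^{(k+1)m-1}\theta^{(k+1)m-1-s}g_s .$$
Iterate this over complete epochs, and use the first bound of Lemma 5 in the last one. Since $\alpha^2\mu\sigma/(1-\theta)\le CS$, for every $t$,
$$A_t\le CS+\theta^tA_0+C\alpha L\sum_{s<t}\theta^{t-1-s}B_s .\tag{11}$$

*Consensus error.* Let $\eta_t=F_{\pi_t}(x_\star)-F(x_\star)$, so that $\|\eta_t\|\le\sigma$. By Lemmas 2 and 3,
$$\|x_t-x_{t+1}-\alpha\eta_t\|\le\alpha L(7A_t+B_t).$$
Unroll (1), and apply Lemma 1 to each coordinate of $\mathbf 1\otimes\eta_t$ in an orthonormal eigenbasis of $W$. This gives
$$B_t\le q^tB_0+\alpha\sigma\sqrt{2\Gamma}+\alpha L\sqrt N\sum_{s<t}q^{t-1-s}(7A_s+B_s).\tag{12}$$

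*Combining the recursions.* Put $\vartheta=1-\alpha\nu/8$ and
$$U_t=\vartheta^t(A_0+B_0)+S+\kappa\alpha\sigma\sqrt\Gamma .$$
For $0\le\lambda<\vartheta$ we have $\sum_{s<t}\lambda^{t-1-s}U_s\le U_t/(\vartheta-\lambda)$. By (2), $\theta-q\ge1/(2\tau)$ and $20\alpha L\Lambda\le1$. We show by induction that, for an absolute constant $C_3\ge1$,
$$A_t\le C_3U_t,\qquad B_t\le q^tB_0+\alpha\sigma\sqrt{2\Gamma}+20C_3\alpha L\Lambda U_t .\tag{13}$$

Suppose (13) holds before time $t$. Then $B_s\le3C_3U_s$ for $s<t$, and (12) gives the second inequality at time $t$. The last term of (11) is at most
$$C\alpha L\tau\theta^tB_0+C\kappa\alpha\sigma\sqrt\Gamma+CC_3\frac{\alpha L^2\Lambda}\mu U_t .$$
Thus $A_t\le C(1+cC_3)U_t$, with $C$ independent of $C_3$. Choosing $C_3=2C$ and $c\le1/C_3$ closes the induction.

Since $\vartheta^{2t}\le e^{-\alpha\mu t/112}$, (13) implies (4). For (5), condition (2) gives
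$$L\Lambda\sqrt{\alpha/\mu}\le\sqrt{N\tau},\qquad\alpha L\Lambda\sqrt{\kappa m}\le\sqrt m,\qquad\alpha L\Lambda\kappa\le1 .$$
Hence $L\Lambda(S+\kappa\alpha\sigma\sqrt\Gamma)\le C\sigma\sqrt\Gamma$, and (5) follows from the second inequality in (13). ∎

### G Proof of Theorem 2

Let $C_4$ be the constant in (4), and let $V_j$ be the second term of (4) at stepsize $2^{-j}\alpha_0$. Then $V_j\le4V_{j+1}$. Choose $C_2$ so that $C_4e^{-C_2/112}\le1/8$.

By Lemma 2, Theorem 1 applies in every stage. The errors at the starts of the stages therefore satisfy $\mathcal E^{(j+1)}\le\mathcal E^{(j)}/8+V_j$. Induction gives $\mathcal E^{(j)}\le8^{-j}\mathcal E_0+8V_j$.

If time $mK$ lies in stage $j$, Theorem 1 gives $\mathcal E_{mK}\le C(8^{-j}\mathcal E_0+V_j)$. Substituting $2^{-j}\le2K_0/K$ completes the proof. ∎

### H Proof of Theorem 3

Put $\gamma=L/16\ge2\mu$. Below, $c'>0$ denotes absolute constants. We specify each game by its component pseudo-gradients. Each is affine and increasing in the player's own action, so integration gives costs of the required kind.

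All three games have $x_\star=0$, are $\mu$-strongly monotone, and have globally $L/4$-Lipschitz maps $F_\omega$ and $G_\omega$. Assumption 2 thus holds with $R$ large, $Y=R/2$ and $M=LR/2$.

Write $\operatorname{av}$ for the average over times $0,\dots,t-1$. On any bounded trajectory, summing $y_{s+1}-y_s=-wH\bar y_s$ gives
$$\operatorname{av}y_{ij}-\operatorname{av}x_j\to0 .\tag{14}$$

**Common setup for (i) and (ii).** Only player 1 has distinct samples. Its gradient at time $t$ is $\gamma y_{11,t}+\eta_t$, where the $m$ values of $\eta$ sum to zero and have mean square at most $\sigma^2$.

Let $B=4\max|\eta|/\mu$. For the iteration without constraints, the bounds $|x_t|\le B$ and $|\bar y_t|\le\mu B/(4L)$ persist, because they imply
$$|x_{t+1}|\le(1-\alpha\mu/2)B+\alpha\mu B/2,\qquad|\bar y_{t+1}|\le q\frac{\mu B}{4L}+\alpha\sqrt NLB\le\frac{\mu B}{4L}.$$
Choose $\Omega_i=[-B,B]$. Then $u_t=0$ and $p_t=x_t$ for all $t$, so Algorithm 1 coincides with this iteration.

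Let $d_t=(y_{i1,t}-x_{1,t})_{i\in[N]}$, let $\bar d=\sup_t\|d_t\|$, and put $\psi_t=-\alpha\sum_{s<t}(1-\alpha\gamma)^{t-1-s}\eta_s$. We have
$$x_{1,t+1}=(1-\alpha\gamma)x_{1,t}-\alpha\eta_t-\alpha\gamma d_{1,t},\qquad d_{t+1}=(I-wH_1)d_t+\alpha(\eta_t+\gamma y_{11,t})\mathbf 1 .\tag{15}$$
The first identity gives $\|x_{1,t}-\psi_t\|\le\bar d$. Lemma 1 gives $\|\psi_t\|^2\le2\alpha^2\sigma^2\min\{m,1/(\alpha\gamma)\}$ and
$$\bar d\le\alpha\sigma\sqrt{2\Gamma}+\alpha\gamma\Lambda\big(\sup_t\|\psi_t\|+2\bar d\big).$$
Since $\alpha\gamma\Lambda\le1/4$ and $\Lambda\le N\tau$, it follows that
$$\bar d\le C\alpha\sigma\sqrt\Gamma,\qquad\|y_{i1,t}-\psi_t\|\le C\alpha\sigma\sqrt\Gamma .\tag{16}$$

**(i)** Let $\lfloor m/2\rfloor$ values of $\eta$ equal $\sigma$, as many equal $-\sigma$, and any remaining value equal zero. Take
$$F_2(x)=2\mu x_2-\sqrt{\gamma\mu}\,\varphi(x_1),\qquad\varphi(v)=\sqrt{v^2+\alpha^2\sigma^2}-\alpha\sigma,$$
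and $F_i(x)=\mu x_i$ for $i\ge3$. Strong monotonicity follows from $\gamma\mu\le4\mu(\gamma-\mu)$. Averaging the update of player 2 and using (14) gives
$$2\mu\operatorname{av}x_2=\sqrt{\gamma\mu}\operatorname{av}\varphi(y_{21})+o(1).$$

Let $b=\lfloor\min\{m/4,1/(2\alpha\gamma)\}\rfloor$, and consider a time $t$ whose position lies in $[b,m-b]$. At least half of all times qualify. Pair the times $t-b,\dots,t-1$ with $t,\dots,t+b-1$. Each pair holds opposite nonzero values with probability at least $1/3$. The earlier time of a pair has weight at least $1/2$ in $-\psi_t/\alpha$, and the later has weight zero.

Condition on everything except the order within the pairs. If $P\le b$ pairs hold opposite nonzero values, Khintchine's inequality gives
$$\mathbb E|\psi_t|\ge c'\alpha\sigma\,\mathbb E\sqrt P\ge c'\alpha\sigma\,\mathbb EP/\sqrt b\ge c'\alpha\sigma\sqrt b/3 .$$
By (16), $\mathbb E\varphi(y_{21,t})\ge\mathbb E|\psi_t|-C\alpha\sigma\sqrt\Gamma$. For large $C_0$ we obtain $\liminf\operatorname{av}\mathbb Ex_2\ge c'\alpha\sigma\sqrt{\kappa b}$. Jensen's inequality proves (i).

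**(ii)** Let $b=\lfloor\min\{m/8,\bar\tau/16\}\rfloor$. Use the graph with the two edges $a_{12}=1$ and $a_{13}=1/b$, and take $w=1/4$. With unit weights on these edges, the spectrum of $H$ lies in $[2-\sqrt3,2+\sqrt3]$. Monotonicity in the weights gives $\lambda_{\max}(H)\le4$ and $\tau\le16b\le\bar\tau$.

Put $k=2\lfloor m/(8b)\rfloor$ and $h=\sigma\sqrt{m/k}\ge2\sigma\sqrt b$. Let $k/2$ values of $\eta$ equal $h$, let $k/2$ equal $-h$, and let the others vanish. Define
$$\varphi(v)=\frac{\alpha h}{2\pi}\Big(1-\cos\frac{2\pi v}{\alpha h}\Big),$$
$$F_2(x)=\mu x_2+\gamma\big(x_2-x_3+\varphi(x_1)\big),\qquad F_3(x)=\mu x_3-\gamma\big(x_2-x_3+\varphi(x_1)\big).$$
The function $\varphi$ is 1-Lipschitz, so strong monotonicity follows from $r^2+s^2-|rs|\ge3r^2/4$. Averaging the updates of players 2 and 3 and using (14) gives
$$\mu\operatorname{av}(x_2+x_3)=\gamma\operatorname{av}\big(\varphi(y_{31})-\varphi(y_{21})\big)+o(1).\tag{17}$$
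We show that $y_{21}$ stays near the zeros of $\varphi$, while the slower estimate $y_{31}$ does not.

By (16), $\bar d\le C\alpha\sigma\sqrt b$ and $\|y_{11,t}\|\le C\alpha\sigma\sqrt m$. Since $\alpha\gamma m^2\le1$, we get $\|\alpha\gamma y_{11,t}\|\le C\alpha\sigma/m$. Here
$$H_1=\begin{pmatrix}1+1/b&-1&-1/b\\-1&2&0\\-1/b&0&2/b\end{pmatrix}.$$
The upper-left $2\times2$ block of $I-H_1/4$ has norm at most $0.91$. The first two rows of the recursion for $d_t$ in (15) therefore give $\|d_{1,t}\|+\|d_{2,t}\|\le C\alpha\sigma$. Its third row then gives
$$\|d_{3,t}-\alpha hZ_t\|\le C\alpha\sigma,\qquad Z_t=\sum_{s<t}\Big(1-\frac1{2b}\Big)^{t-1-s}\frac{\eta_s}h .$$

Let $\Xi_t=\sum_{s<t}\eta_s\in h\mathbb Z$ and $\varrho_t=x_{1,t}+\alpha\Xi_t$. By (15),
$$\varrho_{t+1}=(1-\alpha\gamma)\varrho_t+\alpha^2\gamma\Xi_t-\alpha\gamma d_{1,t}.$$
The values of $\Xi$ in different epochs are independent and centered. Applying Cauchy–Schwarz within each epoch, their total contribution to $\varrho_t$ has second moment at most $\alpha^3\gamma m^2\sigma^2\le\alpha^2\sigma^2$. Hence $\|\varrho_t\|\le C\alpha\sigma$. Since $\varphi$ has period $\alpha h$,
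$$\mathbb E\varphi(y_{21,t})\le C\alpha\sigma,\qquad\mathbb E\varphi(y_{31,t})\ge\frac{\alpha h}{2\pi}\mathbb E(1-\cos2\pi Z_t)-C\alpha\sigma .$$

Consider a time $t$ whose position lies in $[2b,m-b]$. Again at least half of all times qualify. Pair the times $t-2b,\dots,t-b-1$, whose weights in $Z_t$ lie in $[1/4,3/4]$, with $t,\dots,t+b-1$. Put $p=2bk/m\in[1/4,1/2]$. With probability at least $p(1-p)\ge3/16$, exactly one of these $2b$ times carries a nonzero value.

On this event, exchanging that value with its partner is a measure-preserving involution. It changes $Z_t$ by an amount whose absolute value lies in $[1/4,3/4]$, so the two corresponding cosines sum to at most $\sqrt2$. Therefore
$$\mathbb E(1-\cos2\pi Z_t)\ge\tfrac3{16}\big(1-\tfrac1{\sqrt2}\big).$$
For large $C_0$, (17) gives $\liminf\operatorname{av}\mathbb E(x_2+x_3)\ge c'\kappa\alpha\sigma\sqrt b$. Jensen's inequality proves (ii).

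**(iii)** The method of [1] performs $x\leftarrow x-\alpha G_{\pi_t}(y)$ with the same estimate update, and projects $x$ after every $m$ steps. Let every sample have pseudo-gradient
$$F(x)=(\beta+\mu x_1-\gamma x_2,\ \gamma x_1+\mu x_2,\ \mu x_3,\dots,\mu x_N).$$
Take $\Omega_1=[0,\beta/\gamma]$ and $\Omega_i=[-\beta/\gamma,\beta/\gamma]$ for $i\ge2$. Put $h=\alpha m\beta$ and $X=6\gamma h/\mu\le\beta/\gamma$.

We claim that $-2h\le x_1\le0$ and $|x_2|\le X$ at all times. Suppose this holds up to the present. Since $w\le1/\lambda_{\max}(H)$, each estimate is a convex combination of past actions, so $|y_{i1}|\le2h$ and $|y_{i2}|\le X$.

The gradient of player 1 differs from $\beta$ by at most $2\mu h+\gamma X\le\beta/2$. Thus $x_1\in[-2\ell\alpha\beta,-\ell\alpha\beta/2]$ after $\ell$ steps of an epoch, and the projection resets it to zero.

The gradient of player 2 has absolute value at most $2\mu X$. Hence $|y_{22}-x_2|\le2\alpha\mu\Lambda X\le X/2$, and
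$$|x_2^+|\le(1-\alpha\mu)X+\alpha\mu X/2+2\alpha\gamma h\le X .$$
This proves the claim and shows that the projection never moves $x_2$.

Averaging the update of player 2 and using (14), we get
$$\operatorname{av}x_2=-\frac\gamma\mu\operatorname{av}x_1+o(1)\ge\frac{\gamma\alpha\beta(m-1)}{4\mu}+o(1)\ge\frac X{48}+o(1).$$
Within one epoch, $x_2$ varies by at most $2\alpha\mu mX\le X/96$. Therefore $\limsup_kx_{2,km}\ge X/96=\kappa\alpha m\beta/256$. ∎
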